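# Extremal path homologies of deep feedforward networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much path homology a feedforward architecture with $n$ neurons can carry, and whether the multilayer perceptron (MLP) carries the most. We show that the largest $p$-th path Betti number of a directed acyclic graph on $n$ vertices is $(2^{-p}+n^{-1})\binom{n}{p+1}e^{o(p)}$ as $p\to\infty$, uniformly for $n\ge(1+\varepsilon)p$. In particular, the largest total Betti number is $2^{n-o(n)}$, whereas without skip connections it has order $4^{n/5}$. In a fixed degree $p$, the MLP is asymptotically optimal if and only if $p\le4$. In degree $5$ it is beaten by the exact asymptotic factor $8/e^2$.

## I. Introduction

The architecture of a feedforward neural network is a directed acyclic graph (DAG), and path homology [2] assigns Betti numbers $\beta_p$ to it. Chowdhury, Gebhart, Huntsman and Yutin [1] computed these numbers for an MLP with layers of widths $n_1,\dots,n_L$. The reduced homology lies in degree $L-1$ and has rank $\prod_i(n_i-1)$. With $n$ neurons, an MLP can therefore reach about $(n/(p+1))^{p+1}$ in a fixed degree $p$. With layers of width five, it reaches a total of $4^{n/5}$.

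Can another wiring of the same neurons do better? There is good reason to guess that it cannot. The second invariant considered in [1] is directed flag complex (DFC) homology. The directed flag complex of a DAG is the flag complex of its underlying graph. The largest $p$-th Betti number of a flag complex on $n\ge p+1$ vertices is the maximum of $\prod_{i=1}^{p+1}(n_i-1)$ over positive integers with sum $n$ [5], [7]. Thus, in every degree, the path homology of the best MLP equals the largest DFC homology of any architecture.

We show that this guess is asymptotically right up to degree four and wrong in all higher degrees, and we find the true growth rate.

### A. Contributions and statement of results

Fix a coefficient field. Let $b_p(n)$ be the maximum of the reduced path Betti number $\beta_p(G)$ over DAGs $G$ on $n$ vertices. None of the constants below depends on the field. Counting paths gives $b_p(n)\le\binom n{p+1}$. Our main result determines how much of this bound can be realized.

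**Theorem 1.** *There is an absolute constant $C$, and for each $\varepsilon>0$ there are constants $C_\varepsilon,p_\varepsilon$, such that for $p\ge p_\varepsilon$ and $n\ge(1+\varepsilon)p$,*
$$\exp\left(-C_\varepsilon\,p^{3/4}\log p\right)\ \le\ \frac{b_p(n)}{(2^{-p}+n^{-1})\binom n{p+1}}\ \le\ Cp^7 .$$
*In particular, the largest total Betti number of a DAG on $n$ vertices is $2^{\,n-O(n^{3/4}\log n)}$.*

The two terms exchange dominance at $p=\log_2n$. When $p\to\infty$ and $p=o(n)$, the best architecture gains a factor $(e+o(1))\max\{1/2,\,n^{-1/p}\}$ per degree over the best MLP. This factor is $e/2$ up to the transition and then rises towards $e$. The theorem also gives DAGs with homology in degree $n-o(n)$, while an MLP has none in degrees $p\ge n/2$.

The next result locates the degree at which the MLP stops being optimal.

**Theorem 2.** *For each $p\ge1$, the limit*
$$\rho_p=\lim_{n\to\infty}\frac{b_p(n)}{(n/(p+1))^{p+1}}$$
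*exists. The sequence $(\rho_p)$ is nondecreasing, and*
$$\rho_1=\rho_2=\rho_3=\rho_4=1,\qquad \rho_5=\frac8{e^2}\approx1.083 .$$

By Theorem 1, $\rho_p^{1/p}\to e/2$.

Finally, skip connections are necessary for the exponential gain in total homology. Call a DAG *layered* if it is a subgraph of an MLP.

**Theorem 3.** *Every layered DAG on $n$ vertices satisfies $\sum_p\beta_p<4\cdot4^{n/5}$.*

## II. Related Work

The formula of [1] gives the best earlier lower bound for $b_p(n)$ that we know of. It was suggested by computations on small digraphs [16]. Zhu and Chi [9] gave an algorithm for the top-degree path homology of layered DAGs, and Huntsman [10] computed the magnitude homology of MLPs. Musin [11] derived Morse inequalities for the path homology of a DAG by filtering paths by an endpoint. We use such a filtration for Theorem 3.

The extremal problem has a longer history for simplicial complexes. Skeleta of a simplex are extremal among all complexes; see Björner and Kalai [8]. For flag complexes, Kozlov [5] showed that Turán graphs are extremal. Adamaszek [6] gave a direct proof of the bound $4^{n/5}$ on the total Betti number, and Beers and Botnan [7] adapted it to individual degrees and to persistence. Theorem 1 says that path homology grows at the rate of arbitrary complexes, although a DAG, like a flag complex, is specified by its edges.

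The constant in Theorem 2 comes from Kenyon's determination of the maximal density of the pattern $1010$ in a binary word [12, Theorem 4.2]. Our contribution there is the reduction of the homological problem to that one. One step of the reduction uses the weight-shifting method of Motzkin and Straus [13].

## III. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless indicated. A *source* has no incoming edges and a *sink* has no outgoing edges. A *triangle* is a triangle of the underlying graph. In a DAG it consists of an edge $x\to y$ and a vertex $w$ with $x\to w\to y$, and we say that $w$ *bypasses* the edge.

### A. Path homology

Let $\Lambda_p$ be the vector space on the sequences $x_0\cdots x_p$ of vertices, with $\Lambda_{-1}$ spanned by the empty sequence. The *face* $d_i$ deletes $x_i$, and $\partial=\sum_i(-1)^id_i$. Concatenation satisfies
$$\partial(cc')=(\partial c)c'+(-1)^{p+1}c\,\partial c'\qquad(c\in\Lambda_p),$$
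so a concatenation of cycles is a cycle. A sequence is *degenerate* if two consecutive entries agree. The degenerate sequences span a subcomplex.

A sequence is an *allowed $p$-path* if $x_0\to\cdots\to x_p$. These span $\mathcal A_p$. Reduced path homology is the homology of $\Omega_p=\mathcal A_p\cap\partial^{-1}\mathcal A_{p-1}$. Thus $\beta_p=\dim Z_p/B_p$, where
$$Z_p=\mathcal A_p\cap\ker\partial,\qquad B_p=\mathcal A_p\cap\partial\mathcal A_{p+1}.$$
We order the vertices of a DAG so that all edges increase. Allowed paths and their faces are then increasing sequences, and hence
$$\dim\partial\mathcal A_p\le\binom np.\tag{1}$$

Adding isolated vertices shows that $b_p(n)$ is nondecreasing in $n$. We also need a consequence of the Künneth formula for joins [4], which has a short direct proof.

**Lemma 4.** *For $k\ge2$, we have $b_{p+1}(n+k)\ge(k-1)\,b_p(n)$.*

*Proof.* Add sinks $w_1,\dots,w_k$ to $G$, each receiving an edge from every vertex of $G$. For $z_2,\dots,z_k\in Z_p(G)$, the chain $\sum_jz_j(w_j-w_1)$ is an allowed cycle. Suppose that it equals $\partial c$ with $c$ allowed, and let $c_jw_j$ be the part of $c$ ending at $w_j$. Comparing terms ending at $w_j$ gives $z_j=\partial c_j\in B_p(G)$. ∎

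### B. Two standard tools

The *triangle removal lemma* [14] states that for each $\eta>0$ there is $\delta>0$ such that a graph with $n$ vertices and at most $\delta n^3$ triangles can be made triangle-free by deleting at most $\eta n^2$ edges.

The numerical radius of a square matrix $Y$ is $\operatorname{nr}(Y)=\max|f^*Yf|$, taken over complex unit vectors $f$. *Berger's power inequality* [15] states that $\operatorname{nr}(Y^p)\le\operatorname{nr}(Y)^p$. If $Y$ has nonnegative entries, the maximum is attained at a nonnegative vector.

## IV. Path homology without skip connections

*Proof of Theorem 3.* Let the nonempty layers have widths $n_1,n_2,\dots$, and order the vertices layer by layer. Put $\gamma=4^{1/5}$, so that $w-1\le\gamma^w$ for all positive integers $w$. It suffices to bound the unreduced homology.

An interior face of an allowed path omits a layer. It is therefore not allowed, and it determines the position that was deleted. Hence
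$$\Omega_r=\{c\in\mathcal A_r:d_ic=0\text{ for }0<i<r\}.$$
This space splits according to the first and last vertices. Filter the complex by the last vertex. The quotient associated with $v$ consists of the spaces $E_r\subseteq\Omega_r$ of chains ending at $v$, with differential $d_0$ in positive degrees.

Let $v$ lie in layer $j$, so that $E_r=0$ for $r\ge j$. Let $z_r$ and $y_r$ be the dimensions of the cycles and boundaries in $E_r$. Write an element of $E_{r+1}$ as $\sum_xx\,c_x$, with $x$ in layer $j-r-1$. Each $x\,c_x$ lies in $E_{r+1}$, so each $c_x$ is a boundary. The element is a cycle exactly when $\sum_xc_x=0$. Therefore
$$z_{r+1}\le(n_{j-r-1}-1)\,y_r .$$

Put $\Gamma_r=\gamma^{n_1+\cdots+n_{j-r-1}}$. We claim that $\sum_{i\ge r}(z_i-y_i)\le z_r\Gamma_r$. This is clear for $r=j-1$, and it follows by downward induction from
$$(z_r-y_r)+z_{r+1}\Gamma_{r+1}\le(z_r-y_r)+y_r\Gamma_r\le z_r\Gamma_r .$$
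Since $z_0=1$, the $t$-th vertex contributes at most $\Gamma_0\le\gamma^{t-1}$. The total is less than $\gamma^n/(\gamma-1)<4\gamma^n$. ∎

## V. Extremal path homology in a fixed degree

The following proposition underlies the upper bounds in both Theorems 1 and 2. It says that, up to a small error, only paths in a nearly triangle-free subgraph contribute to homology.

**Proposition 5.** *Let $G$ be a DAG on $n$ vertices and let $\delta>0$. There are a spanning subgraph $G'$ and vertex sets $U^-,U^+$ with the following properties.*

1. *$G'$ has at most $\delta n^3$ triangles.*
2. *At most $\delta n^2$ edges of $G$ end in $U^-$, and at most $\delta n^2$ begin in $U^+$.*
3. *For every $p\ge1$,*
$$\beta_p(G)\le\frac3\delta\binom np+\#\{\text{allowed $p$-paths of $G'$ from $U^-$ to $U^+$}\}.$$

*Proof.* Given a vertex set $F$, let $G'$ consist of the edges that no vertex of $F$ bypasses. Let $U^-$ be the set of vertices with no in-neighbor in $F$, and $U^+$ the set with no out-neighbor in $F$.

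Start with $F=\varnothing$. Add a vertex to $F$ whenever it bypasses, in $G$, more than $\delta n^2$ edges of the current $G'$, or has more than $\delta n$ out-neighbors in the current $U^-$, or has more than $\delta n$ in-neighbors in the current $U^+$. Each of the three rules applies at most $1/\delta$ times. When the process stops, $|F|\le3/\delta$ and properties 1 and 2 hold.

For $w\in F$, let $P_w$ be the span of the allowed $p$-paths that avoid $w$ and remain allowed when $w$ is inserted at its place in the order. Regard increasing sequences as oriented simplices. If $z\in P_w$ is a cycle, then the cone $w*z$ is an allowed chain with boundary $z$. By (1), the image of $P_w$ in $\mathcal A_p/B_p$ therefore has dimension at most $\binom np$.

An allowed path lying in no $P_w$ is a path of $G'$ from $U^-$ to $U^+$. Since $\beta_p\le\dim\mathcal A_p/B_p$, property 3 follows. ∎

Let $t_p(n)$ be the largest number of allowed $p$-paths from sources to sinks in a triangle-free DAG on $n$ vertices.

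**Proposition 6.** *For all $p\ge1$ and $n$, we have $b_p(n)\ge t_p(n)-\binom np$. For fixed $p$, we have $b_p(n)=t_p(n)+o(n^{p+1})$.*

*Proof.* In a triangle-free DAG, a path from a source to a sink is not a face of any allowed path. The cycles supported on such paths therefore inject into homology. By (1), this gives the first claim.

For the second, fix $\eta>0$ and take $\delta\le\eta$ as in the removal lemma. Apply Proposition 5. Make $G'$ triangle-free, and then delete all edges ending in $U^-$ or beginning in $U^+$. This removes at most $3\eta n^2$ edges, and so at most $3p\eta n^{p+1}$ allowed $p$-paths. The remaining paths from $U^-$ to $U^+$ run from sources to sinks. Hence
$$b_p(n)\le t_p(n)+3p\eta n^{p+1}+O_\eta(n^p).\qquad∎$$

The next proposition solves the resulting counting problem in degree five.

**Proposition 7.** *Let $u,v$ be vertices of a triangle-free DAG. Give the other vertices nonnegative weights with sum $m$. The sum of the products of the four interior weights, over all allowed $5$-paths from $u$ to $v$, is at most $\frac8{e^2}(m/4)^4$.*

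*Proof.* Assume that the maximum over all such weightings is positive, and choose a maximizer with smallest support $x_1<\dots<x_N$. Delete the vertices of weight zero, and call the remaining $5$-paths from $u$ to $v$ *counted*.

Any two support vertices lie on a common counted path. Otherwise the objective would be affine under a transfer of weight between them, and the support could be reduced. It follows that $x_i\to x_{i+1}$ for all $i<N$. There is then no edge $x_i\to x_{i+2}$, so $x_i,x_{i+1},x_{i+2}$ are consecutive on some counted path. Such a path has four interior vertices, so
$$u\to x_i\quad\text{or}\quad x_{i+2}\to v\qquad(1\le i\le N-2).$$
By triangle-freeness, neither alternative holds for two consecutive values of $i$. Also $u\to x_1$. Therefore $u\to x_i$ for every odd $i\le N-2$, and $x_j\to v$ for every even $j\ge4$.

Consider a counted path $u\,x_ax_bx_cx_d\,v$. If $a$ were even, $u,x_{a-1},x_a$ would form a triangle. If $b$ were odd, so would $u,x_a,x_b$. If $c$ were even, so would $x_c,x_d,v$. If $d$ were odd, so would $x_{d-1},x_d,v$. Thus the parities of $a,b,c,d$ are $1,0,1,0$.

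It remains to bound the weighted number of occurrences of this pattern. The bound is Kenyon's [12], and we include a proof. Let $\sigma$ and $\sigma'$ be the total weights of the odd and even vertices. Represent the odd vertices, in order, by subintervals of $[0,1]$ with lengths proportional to their weights. Let $g(t)\in[0,1]$ be the fraction of the even weight that follows the vertex at $t$. The weighted number of occurrences is $\sigma^2\sigma'^2\,\Psi(g)$, where
$$\Psi(g)=\iint_{s<t}(g(s)-g(t))\,g(t)\,ds\,dt=\frac12\Big(\int_0^1g\Big)^2-\int_0^1t\,g(t)^2\,dt .$$
Choose $\xi\in(0,1]$ so that $g_\xi(t)=\min\{1,\xi/t\}$ has the same integral as $g$. The value $g_\xi(t)$ minimizes $ty^2-2\xi y$ over $y\in[0,1]$. Hence $\int tg^2\ge\int tg_\xi^2$, and
$$\Psi(g)\le\Psi(g_\xi)=\tfrac12(\xi\log\xi)^2\le\frac1{2e^2},$$
with equality for $g=g_{1/e}$. Finally, $\sigma^2\sigma'^2\le m^4/16$. ∎

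*Proof of Theorem 2.* Replacing every vertex by $k$ twins gives $t_p(kn)\ge k^{p+1}t_p(n)$. Since $t_p$ is nondecreasing, $t_p(n)/n^{p+1}$ converges to its supremum. So $\rho_p$ exists by Proposition 6. Lemma 4 with $n=(p+1)k$ gives $\rho_{p+1}\ge\rho_p$, and the MLP gives $\rho_p\ge1$.

For the upper bounds, take a triangle-free DAG and discard its isolated vertices. Suppose that it has $s$ sources, $t$ sinks and $m$ other vertices. For $p=1$ there are at most $st\le n^2/4$ paths from sources to sinks. For larger $p$, fix a source $u$ and a sink $v$ and count the $p$-paths between them.

- For $p=2$ there are at most $m$.
- For $p=3$ a path is determined by its middle edge. Mantel's theorem gives at most $(m/2)^2$.
- For $p=4$, let $U$ be the set of those $m$ vertices that are adjacent to $u$ or $v$. On a path $u\,x\,y\,z\,v$ we have $x,z\in U$ and $y\notin U$. The in-neighbors and out-neighbors of $y$ are disjoint, so there are at most $(m-|U|)|U|^2/4\le(m/3)^3$ paths.
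- For $p=5$, Proposition 7 gives at most $\frac8{e^2}(m/4)^4$.

The upper bounds follow from $st\,(m/(p-1))^{p-1}\le(n/(p+1))^{p+1}$.

For the lower bound on $\rho_5$, order $k$ red and $k$ blue vertices so that $\lfloor k\,g_{1/e}(i/k)\rfloor$ blue vertices follow the $i$-th red one. This is possible because $g_{1/e}$ is nonincreasing. Join each vertex to all later vertices of the other color. Add $k$ sources joined to all red vertices, and $k$ sinks joined from all blue vertices. The resulting DAG is bipartite, has $6k$ vertices, and has $(1+o(1))k^6/(2e^2)$ source-to-sink $5$-paths.

Now replace every red and blue vertex by two twins. The number of paths becomes $(8/e^2+o(1))k^6$. The vertex count just stated refers to this final DAG, which has $k$ sources, $2k$ red vertices, $2k$ blue vertices and $k$ sinks; before doubling there are $4k$. Thus $t_5(6k)\ge(8/e^2+o(1))k^6$, and $\rho_5\ge8/e^2$. ∎

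## VI. Extremal path homology in high degrees

Before proving Theorem 1, we describe the idea of its lower bound. A transitive tournament has as many paths as possible, but its path complex is a simplex and has no homology. A skeleton of the simplex has a great deal of homology. We would therefore like to use tournaments as the layers of an MLP, while forbidding a path from visiting more than $m$ vertices in any layer.

A larger layer can enforce this restriction, but we can afford only a few such layers. We add skip connections that force certain $\partial$-invariant chains to contain translated copies of themselves. Each layer of such a chain meets a large layer in one of the copies, so a few large layers impose the restriction everywhere.

### A. The architecture

Fix integers $m,L,k\ge2$ and $D>m$. Let $T$ be the transitive tournament on $[D]$. Let $W$ be the DAG on $[D]\times[m]$ with edges $(x,i)\to(y,i+1)$ for $x\le y$. The vertices $x\in T$ and $(x,i)\in W$ have *label* $x$. An allowed path in $W$ has at most $m$ vertices.

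Put $M=m^2+1$, which is not divisible by $3$, and set
$$I=\{3i:0\le i<M\},\qquad J=10M+I,\qquad S=\{7M+3,\ 10M,\ 10M+3\}.$$
Let $X=\{(a,b)\in I\times J:b-a\in S\}$. The pair $(3i,10M+3j)$ belongs to $X$ exactly when $j-i\equiv0$ or $1\pmod M$. Thus $X$ is the edge set of a single cycle of length $2M$ on $I\cup J$.

The DAG $G$ has layers $H_1,\dots,H_N$, where $N=L+13M$. The layer $H_j$ is a copy of $W$ if $M\mid j$, and a copy of $T$ otherwise. There are also sources $u_1,\dots,u_k$ and sinks $v_1,\dots,v_k$. The edges are:

- the *ordinary edges*, namely those inside the layers and all edges from $H_j$ to $H_{j+1}$;
- the *skip edges* $x\to y$, for $x\in H_j$ and $y\in H_{j+s}$ with $s\in S$ and equal labels;
- all edges from the sources to $H_{a+1}$ for $a\in I$, and from $H_{b+L}$ to the sinks for $b\in J$.

At most $N/M$ layers are copies of $W$, so
$$|V(G)|\le(L+13M)(1+1/m)D+2k.\tag{2}$$

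**Notation.** The *gaps* of an increasing sequence of layer vertices are the differences between the layer indices of consecutive entries. An allowed path in the layers is *admissible* if it starts in a layer indexed by $I+1$ and ends in one indexed by $J+L$. For $(a,b)\in X$, it has *type* $(a,b)$ if it runs from $H_{a+1}$ to $H_{b+L}$ and has exactly one skip edge, whose gap is $b-a$.

We use the following pairwise disjoint classes of increasing sequences.

- For $(a,b)\in X$, the class $\mathcal M_{ab}$ consists of the sequences that start in layer $a+1$ or $a+2$, end in layer $b+L-1$ or $b+L$, have one *long* gap equal to $b-a$ or $b-a+1$, and have all other gaps at most $2$.
- For $t\in I\cup J$, the class $\mathcal S_t$ consists of the allowed paths from $H_{t+1}$ to $H_{t+L}$ without skip edges. None of these is admissible.

Let $q$ have type $(a,b)$. If its first edge is the skip edge, then deleting the first vertex gives a face in $\mathcal S_b$. If its last edge is the skip edge, then deleting the last vertex gives a face in $\mathcal S_a$. Every other face lies in $\mathcal M_{ab}$. We accordingly write
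$$\partial q=\alpha(q)+\mu(q)+\omega(q),$$
with the three terms supported on $\mathcal S_b$, $\mathcal M_{ab}$ and $\mathcal S_a$ respectively. The next lemma shows that no other admissible paths have faces in these classes.

**Lemma 8.** *Let $q$ be admissible.*

1. *If $q$ or one of its faces lies in $\mathcal M_{ab}$, then $q$ has type $(a,b)$.*
2. *If a face of $q$ lies in $\mathcal S_b$ with $b\in J$, then $q$ has type $(a,b)$ for some $a$.*
3. *If a face of $q$ lies in $\mathcal S_a$ with $a\in I$, then $q$ has type $(a,b)$ for some $b$.*

*Proof.* For part 1, let $r\in\mathcal M_{ab}$ be $q$ or a face of $q$. The first vertex of $r$ lies in a layer below $3M$, so no skip edge enters it. Thus $q$ starts in layer $a$, $a+1$ or $a+2$, and admissibility forces $a+1$. The last vertex of $r$ lies in a layer at least $10M+L-1$, so no skip edge leaves it. In the same way, $q$ ends in layer $b+L$.

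Every skip edge of $q$ therefore contributes to a gap of $r$. Each such gap is a gap of $q$ or the sum of two consecutive ones. Since $2\min S>\max S+1$, the path $q$ has exactly one skip edge, and its gap is within $1$ of $b-a$. Distinct elements of $S$ differ by at least $3$, so this gap equals $b-a$.

In part 2, the face $r$ starts beyond layer $10M$, while $q$ starts in a layer $a+1<3M$. So $q=xr$ and its first edge is a skip edge with gap $b-a$. Part 3 follows in the same way from the last vertices. ∎

### B. Functionals that vanish on boundaries

Let $\mathcal W$ be the chain complex of words in the alphabet $\mathbb Z\times[D]$, modulo degenerate words. For an integer $t$, let $R_t$ replace each vertex of $H_j$ with label $x$ by the letter $(j-t,x)$. This is a chain map to $\mathcal W$.

Fix a source $u$ and a sink $v$. For an allowed chain $c$, write its part running from $u$ to $v$ as $u\,c^\circ v$. The chain $c^\circ$ is supported on admissible paths. Let $c_{ab}$ be its part of type $(a,b)$, and define
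$$\Phi_{ab}(c)=R_a\,\omega(c_{ab})\in\mathcal W .$$

**Proposition 9.** *Each $\Phi_{ab}$ vanishes on $B_{Lm+2}(G)$.*

*Proof.* Let $c\in\Omega_{Lm+3}(G)$. We show that $\Phi_{ab}(c)=0$, and then that $\Phi_{ab}(\partial c)=\partial\Phi_{ab}(c)$.

An allowed path containing $u$ and $v$ must start at $u$ and end at $v$. Hence $\partial(c^\circ)=-(\partial c)^\circ$, and this chain is supported on admissible paths. Compare its terms in each class, using Lemma 8. We obtain
$$\mu(c_{ab})=-(\partial c)_{ab},\qquad\sum_{a:(a,b)\in X}\alpha(c_{ab})=0,\qquad\sum_{b:(a,b)\in X}\omega(c_{ab})=0.\tag{3}$$

On $\mathcal M_{ab}$, let $R_{ab}$ apply $R_a$ before the long gap and $R_b$ after it. If $q$ has type $(a,b)$, the two ends of its skip edge give the same letter, so $R_{ab}(q)=0$. Taking the boundary of this degenerate word gives
$$R_b\,\alpha(q)+R_{ab}\,\mu(q)+R_a\,\omega(q)=0 .$$
By the first equation in (3), $\mu(c_{ab})$ is itself a combination of paths of type $(a,b)$, so $R_{ab}\,\mu(c_{ab})=0$. Therefore $R_b\,\alpha(c_{ab})=-\Phi_{ab}(c)$.

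The other two equations in (3) now say that the elements $\Phi_{ab}(c)$ sum to zero at every vertex of the cycle $X$. Consequently they are all equal up to sign.

Suppose that a word occurs in their common support. For each $i\in[L]$, choose $a\in I$ with $M\mid a+i$, which is possible since $3\nmid M$. The word is the image under $R_a$ of a path in $\mathcal S_a$, and $H_{a+i}$ is a copy of $W$. So the word has at most $m$ letters with first coordinate $i$, and hence at most $Lm$ letters altogether. But the paths of $c$ have $Lm+4$ vertices, and $\Phi_{ab}$ removes three. This contradiction proves that $\Phi_{ab}(c)=0$.

For the second step, extend $\omega$ to $\mathcal M_{ab}$. Set $\omega(q_0\cdots q_r)=(-1)^rq_0\cdots q_{r-1}$ if the last gap is long, and set it to zero otherwise. For $q=q_0\cdots q_r$ of type $(a,b)$, we have
$$\omega\mu(q)=-\partial\omega(q).$$
Indeed, if the skip edge is last, both sides equal $(-1)^{r-1}\partial(q_0\cdots q_{r-1})$. If it is second to last, the right side is zero. On the left, only $d_{r-1}q$ and $d_rq$ contribute, and their contributions cancel. In all other cases every term vanishes.

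By (3), it follows that
$$\Phi_{ab}(\partial c)=-R_a\,\omega\mu(c_{ab})=\partial\Phi_{ab}(c)=0.\qquad∎$$

### C. Cycles

We now construct cycles that these functionals detect.

**Proposition 10.** *We have $\beta_{Lm+2}(G)\ge(k-1)^2\binom{D-1}m^L$.*

*Proof.* We start with cycles in $W$, obtained from the barycentric subdivision of the boundary of a simplex. Let $\tau=\{s_0<\dots<s_{m-1}\}\subseteq[D-1]$ and put $s_m=D$. For a permutation $\pi$ of $\{0,\dots,m\}$, let $x_i^\pi=\max\{s_{\pi(0)},\dots,s_{\pi(i-1)}\}$. Define the allowed chain
$$z_\tau=\sum_\pi\operatorname{sgn}(\pi)\,(x^\pi_1,1)(x_2^\pi,2)\cdots(x^\pi_m,m).$$
Exchanging $\pi(i-1)$ and $\pi(i)$ reverses the sign and affects only the $i$-th vertex, so $\partial z_\tau=0$. The label sequence of a term is nondecreasing. It is nondegenerate and avoids $D$ only for the identity permutation, when it equals $s_0\cdots s_{m-1}$.

Let $Q$ consist of $L$ copies of $W$, with all edges from each copy to the next. For a tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$, the concatenation $z_{\boldsymbol\tau}=z_{\tau_1}\cdots z_{\tau_L}$ is an allowed cycle of $Q$.

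For $t\in I\cup J$, define $f_t:Q\to G$ by sending the $i$-th copy of $W$ to $H_{t+i}$. Use the identity if that layer is a copy of $W$, and the label map otherwise. Then $f_t$ preserves labels and sends each edge to an ordinary edge or to a single vertex. For $(a,b)\in X$, each $f_a(x)\to f_b(x)$ is a skip edge.

As in the homotopy theory of digraphs [3], consider the prism operator
$$h_{ab}(q_0\cdots q_r)=\sum_{i=0}^r(-1)^if_a(q_0)\cdots f_a(q_i)\,f_b(q_i)\cdots f_b(q_r).$$
It satisfies $\partial h_{ab}+h_{ab}\partial=f_b-f_a$. Choose signs $\epsilon_{ab}=\pm1$ that alternate around the even cycle $X$. They sum to zero at every vertex, so $\sum_{(a,b)\in X}\epsilon_{ab}h_{ab}(z_{\boldsymbol\tau})$ is a cycle.

Let $y_{\boldsymbol\tau}$ be this cycle with its degenerate terms discarded. Each remaining term of $h_{ab}(z_{\boldsymbol\tau})$ is an allowed path of type $(a,b)$. The boundary of $y_{\boldsymbol\tau}$ lies in the degenerate subcomplex and is supported on increasing sequences, so it is zero. Thus the chains
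$$(u_i-u_1)\,y_{\boldsymbol\tau}\,(v_j-v_1),\qquad2\le i,j\le k,\tag{4}$$
are allowed cycles of degree $Lm+2$.

Fix $(a,b)\in X$, and form $\Phi_{ab}$ using $u_{i'}$ and $v_{j'}$ with $i',j'\ge2$. Its value on (4) is zero unless $(i',j')=(i,j)$. In that case only the last term of the prism contributes, and the value is $\pm R_af_a(z_{\boldsymbol\tau})$.

Associate to a tuple $\boldsymbol\tau'$ the word listing the letters $(l,x)$, $x\in\tau'_l$, in lexicographic order. By the first paragraph, its coefficient in $R_af_a(z_{\boldsymbol\tau})$ is $1$ if $\boldsymbol\tau'=\boldsymbol\tau$ and $0$ otherwise. Proposition 9 now shows that the cycles (4) are independent modulo boundaries. ∎

**Proposition 11.** *For $n\ge(1+\varepsilon)p$ and $p$ sufficiently large in terms of $\varepsilon$,*
$$b_p(n)\ge\binom np\exp\left(-O_\varepsilon(p^{3/4}\log p)\right).$$

*Proof.* Put $\nu=n/p$, $m=\lceil p^{1/4}\rceil$ and $k=\lfloor\nu\rfloor+1$. Write $p-2=Lm+r$ with $0\le r<m$. Let $D$ be the largest integer with
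$$(L+13M)(1+1/m)D+(r+2)k\le n .$$
We have $L+13M=(p/m)(1+O(1/m))$ and $(r+2)k=O(n/m^3)$. Hence
$$\nu':=\frac{D-1}m=\nu\,(1+O(1/m)).$$
For large $p$ this is at least $1+\varepsilon/2$, so $D>m$. By (2), Proposition 10 and $r$ applications of Lemma 4,
$$b_p(n)\ge(k-1)^{r+2}\binom{D-1}m^L .$$

Let $\varphi(x)=x\log x-(x-1)\log(x-1)$. Stirling's formula gives, uniformly for integers $a>b\ge2$,
$$b\,\varphi(a/b)-O(\log b)\le\log\binom ab\le b\,\varphi(a/b).$$
The function $x\varphi'(x)$ is bounded for $x\ge1+\varepsilon/2$, so $\varphi(\nu')=\varphi(\nu)+O_\varepsilon(1/m)$. Also $\varphi(\nu)\le\log\nu+1\le\log(k-1)+2$. Therefore
$$\log b_p(n)\ge(Lm+r+2)\,\varphi(\nu)-O_\varepsilon(L\log m+m)\ge\log\binom np-O_\varepsilon(p^{3/4}\log p).\qquad∎$$

### D. Counting paths when triangles are rare

The last ingredient accounts for the term $2^{-p}$.

**Proposition 12.** *Let $n\ge p^2$. A DAG on $n$ vertices with at most $n^3/(6p^6)$ triangles has at most $e^2n\,(en/(2p))^p$ allowed $p$-paths.*

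*Proof.* First consider an undirected graph with $s$ vertices, at most $\Delta$ triangles and largest eigenvalue $\lambda$. The squares of its eigenvalues sum to twice the number of edges, which is at most $s\lambda$. So the squares of the other eigenvalues sum to at most $\lambda(s-\lambda)\le s^2/4$. Summing cubes gives $6\Delta\ge\lambda^3-(s/2)^3$, and hence
$$\lambda\le s/2+(6\Delta)^{1/3}.\tag{5}$$

Now identify the ordered vertex set of the DAG with $[n]$, and put $\theta=p/n$. Let $Y_{xy}=e^{-\theta(y-x)}$ if $x\to y$, and $Y_{xy}=0$ otherwise. Partition $[n]$ into random intervals by cutting between consecutive integers independently with probability $1-e^{-\theta}$. Two vertices $x,y$ share an interval with probability $e^{-\theta|x-y|}$. The interval containing a given vertex has expected size at most $1+2/(e^\theta-1)\le1+2n/p$.

For an interval $P$, let $A_P$ be the adjacency matrix of the undirected graph induced on $P$. For a nonnegative unit vector $f$, inequality (5) gives
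$$2f^{\mathsf T}Yf=\mathbb E\sum_Pf_P^{\mathsf T}A_Pf_P\le\frac12+\frac np+\frac n{p^2}\le\frac np\Big(1+\frac2p\Big).$$
By Berger's inequality, the entries of $Y^p$ sum to at most $n\operatorname{nr}(Y)^p\le e^2n\,(n/(2p))^p$. Each allowed $p$-path contributes at least $e^{-\theta n}=e^{-p}$ to this sum. ∎

We can now assemble the main result.

*Proof of Theorem 1.* Suppose first that $n<2p^2$. The upper bound follows from $b_p(n)\le\binom n{p+1}$. Since $2^{-p}\le3/n$ and $n^{-1}\binom n{p+1}\le\binom np$, the lower bound follows from Proposition 11.

Now let $n\ge2p^2$. Then $\binom n{p+1}$ lies between $\frac12n^{p+1}/(p+1)!$ and $n^{p+1}/(p+1)!$. Apply Proposition 5 with $\delta=1/(6p^6)$, followed by Proposition 12 and Stirling's formula:
$$b_p(n)\le18p^6\binom np+e^2n\Big(\frac{en}{2p}\Big)^p=O\Big(\frac{p^7}n+\frac{p^{3/2}}{2^p}\Big)\binom n{p+1}.$$
This is the upper bound.

For the lower bound, color $[n]$ uniformly at random with two colors, and put $s=\lfloor n/p\rfloor$. Join $x$ to $y$ whenever $x<y$ and their colors differ, except when both are among the first $s$ vertices or both are among the last $s$. This DAG is bipartite, its first $s$ vertices are sources, and its last $s$ are sinks. Taking the expected number of paths gives
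$$t_p(n)\ge2^{-p}s^2\binom{n-2s}{p-1}\ge c\,2^{-p}\binom n{p+1}$$
for an absolute $c>0$ and $p\ge4$. Here we used $s\ge n/(2p)$ and $n-2s-p\ge n(1-3/p)$. By Proposition 6,
$$(2^{-p}+n^{-1})\binom n{p+1}\le c^{-1}b_p(n)+(c^{-1}+1)\binom np .$$
By Proposition 11, the right side is at most $b_p(n)\exp(O_\varepsilon(p^{3/4}\log p))$.

For the last assertion, take $p=\lfloor n/2\rfloor$, and note that a DAG has at most $2^n$ allowed paths. ∎

## VII. Discussion

Path homology and DFC homology have different exponential capacities on feedforward architectures. Total DFC homology grows by at most $4^{1/5}\approx1.32$ per neuron. Path homology has the same rate on layered networks, but reaches $2$ when skip connections are allowed.

Dense wiring is not needed to approach this rate. In the construction of Section VI, fix a large $m$, take $D=2m+1$ and $k=2$, and let $L$ grow. The layers then repeat periodically, there are three skip lengths, and all vertex degrees are bounded. By (2) and Proposition 10, for every $\eta>0$ a suitable $m$ gives total Betti number at least $(2-\eta)^n$ once $L$ is large.

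Two questions remain open. The first is the size of the subexponential factor in Theorem 1. We do not know whether the largest total Betti number is within a polynomial factor of $2^n$. The second is the value of $\rho_p$ for $p\ge6$, which Proposition 6 reduces to counting paths in triangle-free DAGs. If bipartite DAGs are asymptotically extremal, as they are for $p\le5$, then $\rho_p$ is determined by the maximal density of an alternating pattern of length $p-1$ in a binary word.
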